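\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\LPN}{\mathrm{LPN}}
\DeclareMathOperator{\codim}{codim}
\allowdisplaybreaks

\begin{document}

\title{Polynomial-Time Limits of Dense Linear Coding Schemes for a DNA Storage Channel\\ under the LPN Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a multi-draw DNA storage channel with $M$ strands of length $\beta\log M$ and erasure probability $p$. For $\beta>2/(1-p)^2$, random linear coding achieves the capacity, but the known decoder tries every ordering of the strands. We ask what rate remains if decoding must take polynomial time. We allow a dense random generator matrix followed by arbitrary per-strand encoders that do not depend on the matrix. Assuming the hardness of low-noise learning parity with noise (LPN), we determine the optimal rate exactly in this regime. It is attained by reading addresses and performing Gaussian elimination. It is strictly below capacity whenever $p>0$ and the number of draws takes at least two positive values. Under the same assumption, the converse holds for all $p$ and $\beta$, and a scheme that encodes all strands alike cannot be decoded efficiently even when it stores only $M^{1/2+\epsilon}$ bits.
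\end{abstract}

\begin{IEEEkeywords}
DNA storage, linear codes, decoding complexity, learning parity with noise
\end{IEEEkeywords}

\section{Introduction}

A DNA archive holds its data in a pool of short molecules that have no spatial order. A sequencer returns several noisy reads of some molecules and none of others, and it does not say which molecule produced which read. The multi-draw shuffling-sampling channel models this process. A codeword consists of $M$ strands of length $L=\beta\log M$. Each strand is read $Q$ times, where $\Pr(Q=j)=q_j$, and the reads are corrupted independently and shuffled.

Levick, Heckel and Shomorony \cite{lhs} studied this channel when bits are erased with probability $p$. Write $C_j=1-p^j$. They showed that, for $\beta>2/(1-p)^2$, the capacity is
\begin{equation}\label{eq:C}
C=\sum_{j\ge1}q_j\left(C_j-1/\beta\right),
\end{equation}
and that a scheme built on a uniformly random generator matrix achieves it. One of their motivations was the intractability of earlier decoders. On an ordinary erasure channel, linearity settles that issue, since a random linear code is decoded at capacity by Gaussian elimination. The decoder in \cite{lhs}, however, solves one linear system for every way of clustering and ordering the reads. This leaves open whether a better algorithm could avoid the search, possibly with the help of some structure inside each strand.

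We answer this question under a standard hardness assumption, low-noise learning parity with noise (LPN). We keep the random generator matrix, and let each strand pass through its own encoder, which may be nonlinear but may not depend on the matrix. This covers full and partial addresses, hashes, scramblers and inner codes. The decoder is restricted only in its running time. For $\beta>2/(1-p)^2$, we show that the supremum of the rates decodable in polynomial time is
\begin{equation}\label{eq:Rstar}
R^\star=\max_{d\ge1}\left(1-\frac{1}{\beta C_d}\right)^{\!+}\sum_{j\ge d}q_jC_j .
\end{equation}
The first factor is the part of a strand left over after writing an address that can be recognized from $d$ reads. The second counts the bits seen in strands with at least $d$ reads. The other strands carry information too, and an unrestricted decoder uses them to reach $C$. Under the assumption, no efficient decoder can turn them into a higher rate. If all strands are encoded alike, as in \cite{lhs}, the polynomial-time rate is zero.

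The converse has two parts. The first is a reduction. It shows that an efficient decoder cannot recover more bits than the number of linear equations on the codeword that can be deduced from the reads with near certainty. The second part is unconditional and bounds that number for arbitrary strand encoders.

\subsection{Related literature}

The capacity of shuffling-sampling channels was studied in \cite{sh} for single draws and in \cite{lenz,wm} for multiple draws. The single-draw channel with substitutions was recently solved for all parameters \cite{liu}. The converses in these works place no limit on computation.

Lenz, Welter and Puchinger \cite{lwp} analyzed indexed concatenated codes under substitutions, where the length of the index is traded against the number of draws needed to read it. Our achievability uses the same trade-off, and our main contribution is the converse against all efficient decoders. Wang and Guruswami \cite{geno} achieve the multi-draw capacity with low complexity when the clusters are given, by decoding one column of the pool at a time. Their generator matrix is highly structured, so our converse does not apply to it.

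Recovering a codeword from its shuffled entries is known as the permuted kernel problem in cryptography \cite{shamir} and as unlabeled sensing over the reals \cite{unl}. The hardness of other permuted distributions is studied in \cite{bhw}. We are not aware of an earlier reduction from LPN to decoding on a shuffling channel.

\section{Main Result}

Let $n=ML$ and $C_0=0$. We assume that $0\le p<1$, that $E[Q]<\infty$, and that the numbers of draws of different strands are independent. Logarithms are in base 2. We omit roundings to integers, which affect only lower-order terms.

A \emph{dense linear scheme} with $k\le n$ message bits is specified by \emph{strand maps} $f_1,\dots,f_M:\F^L\to\F^L$, which need not be injective. After the maps are fixed, an $n\times k$ binary matrix $\G$ is drawn uniformly. For a uniform message $\bt\in\F^k$, the word $\bv=\G\bt$ is cut into blocks $v_1,\dots,v_M$ of length $L$, and the $i$th stored strand is $f_i(v_i)$. The rate is $R=k/n$.

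The decoder receives $\G$, the reads, and the tables of the $f_i$, which have polynomial size. Its probability of returning $\bt$ is averaged over $\G$, $\bt$ and the channel. An algorithm is \emph{efficient} if it runs in randomized polynomial time, possibly with polynomially many advice bits that depend only on the size parameter. A quantity is \emph{negligible} if it decays faster than every inverse polynomial.

In the problem $\LPN(\kappa,m,\eta)$, the matrix $\mathbf A\in\F^{m\times\kappa}$ and the vector $\bu\in\F^\kappa$ are uniform, and $\be\in\F^m$ has i.i.d.\ Bernoulli$(\eta)$ entries. The task is to find $\bu$ from $(\mathbf A,\mathbf A\bu+\be)$. This is the decoding of a random linear code on a binary symmetric channel.

\smallskip
\noindent\textbf{Assumption $\LPN_a$.} \emph{If $m$ is at most polynomial in $\kappa$ and $\kappa^{-a}\le\eta\le1/2$, every efficient algorithm solves $\LPN(\kappa,m,\eta)$ with negligible probability.}
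\smallskip

By \emph{the LPN assumption} we mean that $\LPN_a$ holds for every $a\in(0,1)$. Noise of order $\kappa^{-1/2}$ underlies Alekhnovich's cryptosystem \cite{alek}, and hardness is assumed in \cite{blvw} even at noise $\log^2\kappa/\kappa$.

\begin{theorem}\label{th:main}
Consider dense linear schemes on the multi-draw DNA storage channel with erasures.
\begin{enumerate}
\item[(a)] If $\beta>2/(1-p)^2$, every rate $R<R^\star$ is achieved with an efficient decoder, and every rate $R<C$ is achieved with an unrestricted decoder.
\item[(b)] Under the LPN assumption, for all $\beta>0$, all $R>R^\star$ and all strand maps, every efficient decoder has negligible success probability.
\end{enumerate}
\end{theorem}

In the regime of part (a), $C$ exceeds the $d$th term of \eqref{eq:Rstar} by
\[
\sum_{1\le j<d}q_j\Big(C_j-\frac1\beta\Big)+\frac1\beta\sum_{j>d}q_j\Big(\frac{C_j}{C_d}-1\Big).
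\]
Hence $R^\star<C$ exactly when $p>0$ and $Q$ takes at least two positive values, as it does under Poisson sampling. For example, $p=0.3$, $\beta=5$ and $q_1=q_2=1/2$ give $C=0.605$ and $R^\star=0.575$. Some complexity assumption is needed for such a gap, because the unrestricted decoder of Section~\ref{sec:ach} solves an NP search problem.

If the strands carry no sign of their position, the loss is total, even for $p=0$ and $q_1=1$.

\begin{theorem}\label{th:plain}
Let $f_1=\dots=f_M$, and let $\beta$, $p$ and $Q$ be arbitrary. If $\LPN_a$ holds for some $a\in[1/2,1)$ and $k=\Omega(n^{1/(2a)})$, then every efficient decoder has negligible success probability.
\end{theorem}

Thus $\LPN_{1/2}$ excludes every positive rate, and the LPN assumption excludes every $k\ge M^{1/2+\epsilon}$.

The scheme of \cite{lhs} has identity strand maps, but it takes $\bt$ from an exponentially long random table. The second part of the next statement, proved in Appendix~\ref{app:cor}, covers it.

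\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{th:main}(b) or of Theorem~\ref{th:plain}.
\begin{enumerate}
\item[(a)] The bit error rate of every efficient decoder is at least $1/2$ minus a negligible quantity.
\item[(b)] Let $k=Rn$ and fix $0<R'<R$. Suppose that the message selects $\bt$ from a table of $2^{nR'}$ independent uniform vectors, in which the decoder may look up an index or a vector in one step. Then every efficient decoder still has negligible success probability.
\end{enumerate}
\end{corollary}

\section{Achievability via Addresses}\label{sec:ach}

We prove Theorem~\ref{th:main}(a). We may condition on $\bt\ne0$. Then $\bv$ is uniform, and for each $\bt'\notin\{0,\bt\}$ the word $\G\bt'$ is uniform and independent of $\bv$ and of the reads.

Gaussian elimination cannot tolerate a wrong equation, so we first remove the false edges from the consistency graph of \cite{lhs}. Fix a small $\epsilon>0$ with $\beta((1-p)^2-\epsilon)>2$. \emph{Link} two reads if at least $((1-p)^2-\epsilon)L$ positions are unerased in both, and they agree at all of these. In both schemes below the stored strands are i.i.d.\ uniform. The expected number of links between reads of different strands is then at most
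\[
(M E[Q])^2\,2^{-((1-p)^2-\epsilon)L}\to0 .
\]
So, with high probability, each connected component comes from a single strand, and we merge it into a consensus string. A strand with $j$ reads has, with probability $1-o(1)$, all its reads pairwise linked. Each of its bits appears in some read independently with probability $C_j$.

\emph{Efficient decoding.} Fix $d$ and $\lambda\in(1/(\beta C_d),1)$, and reduce $\epsilon$ so that $\beta\lambda(C_d-\epsilon)>1$. Let $f_i$ overwrite the first $\lambda L$ bits with an address, the $M$ addresses being i.i.d.\ uniform. If exactly one address is consistent with a consensus string, it is the correct one. The decoder then records one equation of $\G\bt=\bv$ for each unerased bit outside the address.

A strand with $j\ge d$ reads shows at least $(C_d-\epsilon)\lambda L$ address bits with probability $1-o(1)$. Another address matches these bits with probability at most $M2^{-(C_d-\epsilon)\lambda L}\to0$. By dominated convergence and Markov's inequality, with high probability all but $o(M)$ of the strands with at least $d$ reads form a single component and are located. By the law of large numbers, the decoder obtains at least
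\[
n\Big((1-\lambda)\sum_{j\ge d}q_jC_j-\epsilon\Big)
\]
correct equations, from distinct rows of $\G$. If this exceeds $k$ by $\Omega(n)$, a union bound over $\bt'$ shows that $\bt$ is the only nonzero solution with high probability. Gaussian elimination finds it. We fix a good set of addresses by averaging, and let $\lambda\downarrow1/(\beta C_d)$ and $\epsilon\downarrow0$.

\emph{Unrestricted decoding.} This is the union bound of \cite{lhs}, without the table. Let each $f_i$ be the identity. Accept $\bt'\neq0$ if some set of at most $(1-q_0+\epsilon)M$ consensus strings, with at least $n(E[C_Q]-\epsilon)$ unerased bits in total, is consistent with distinct blocks of $\G\bt'$. With high probability $\bt$ is accepted and there are $O(M)$ reads. Given such reads, any other $\bt'$ is accepted with probability at most
\[
2^{O(M)}M^{(1-q_0+\epsilon)M}2^{-n(E[C_Q]-\epsilon)}=2^{-n(C-O(\epsilon))}.
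\]
Every $R<C$ is therefore achievable.

\section{Converse via Planted Noise}\label{sec:conv}

We use a DNA decoder to solve LPN. The reduction prepares a pool of its own, together with a list of modifications that do not change what the decoder sees. It then builds $\G$ so that the unknown LPN noise decides which modifications have been applied to the true codeword.

The first lemma, proved in Appendix~\ref{app:plant}, builds $\G$. It relies on the familiar device of appending a noisy word to a generator matrix, as in \cite{alek}.

\begin{lemma}\label{lm:plant}
Let $k=\kappa+n-m+1$. Fix $\bu$, $\be$, a vector $\bs\in\F^n$ and an $n\times m$ matrix $\bPhi$ of rank $m$, and let $\mathbf A$ be uniform. From $(\bPhi,\bs,\mathbf A,\mathbf A\bu+\be)$, an efficient algorithm produces an $n\times k$ matrix $\G$ with the following property. There is a uniform nonzero vector $\bt$ such that, given $\bt$, the matrix $\G$ is uniform subject to $\G\bt=\bs+\bPhi\be$. If the algorithm is told $\bt$, it can compute $\bu$.
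\end{lemma}

Next we describe the modifications. A \emph{state} is a random vector $\omega=(\omega_1,\dots,\omega_B)$ that determines a word $\bv(\omega)$ and a view $Y(\omega)$. The word is uniform on $\F^n$ and consists of $B$ segments, the $\ell$th of which depends only on $\omega_\ell$. The joint law of the word and the view defines a channel $\bv\to Y$.

A \emph{move} is a map $\omega\mapsto\omega'$ that preserves the law of $\omega$ and the value of $Y$. It reads and changes only the coordinates in a fixed set, called its support. Its \emph{displacement} is $\bv(\omega)+\bv(\omega')$. All of these functions must be efficiently computable.

\begin{lemma}\label{lm:moves}
Consider polynomially many moves, of which at most $\Lambda$ pairs have intersecting supports. Suppose that their displacements span at least $m$ dimensions with probability at least $1-\delta$, and let $\kappa=k-1-(n-m)\ge1$. If a decoder recovers $\bt$ with probability $\sigma$ when $\G\bt$ is sent over $\bv\to Y$, then $\LPN(\kappa,m,\eta)$ can be solved with probability at least
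\begin{equation}\label{eq:red}
(1-\eta^2)^{\Lambda}\,(\sigma-\delta-2^{-k}),
\end{equation}
using one sample of $\omega$, one call to the decoder and polynomial additional time.
\end{lemma}

\begin{proof}
Sample $\omega$ and compute the displacements $\phi_1,\dots,\phi_N$. Give up if their rank is below $m$. Otherwise choose a set $J$ of $m$ linearly independent ones as the columns of $\bPhi$. Draw independent Bernoulli$(\eta)$ bits $\xi_r$ for $r\notin J$, and put
\[
\bs=\bv(\omega)+\sum_{r\notin J}\xi_r\phi_r .
\]
Obtain $\G$ from Lemma~\ref{lm:plant}, run the decoder on $(\G,Y(\omega))$, and convert its answer into a guess for $\bu$.

For the analysis, set $\xi_J=\be$. If we gave up, draw all of $\xi$ afresh. Then $\xi$ is i.i.d.\ Bernoulli$(\eta)$ and independent of $\omega$, even though $J$ depends on $\omega$. Let $\mathcal D$ be the event that the moves with $\xi_r=1$ have pairwise disjoint supports. It is an intersection of at most $\Lambda$ decreasing events, each of probability $1-\eta^2$. Harris's inequality \cite{blm} gives $\Pr(\mathcal D)\ge(1-\eta^2)^\Lambda$.

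Fix $\xi\in\mathcal D$, and let $\omega'$ be the result of applying the selected moves to $\omega$. Then $\omega'$ has the law of $\omega$, and $Y(\omega')=Y(\omega)$. Since the supports are disjoint, the displacements add. So, unless we gave up,
\[
\bv(\omega')=\bv(\omega)+\sum_r\xi_r\phi_r=\bs+\bPhi\be .
\]
Let $\sigma(\omega')$ be the success probability of the decoder on the view $Y(\omega')$ when $\bt$ is uniform nonzero and $\G$ is uniform subject to $\G\bt=\bv(\omega')$. Its mean is the success probability given $\bt\ne0$, which is at least $\sigma-2^{-k}$. By Lemma~\ref{lm:plant}, we find $\bu$ with conditional probability at least $\sigma(\omega')$, except when we gave up. That event has probability at most $\delta$ for each $\xi$, and \eqref{eq:red} follows.
\end{proof}

It is enough to sample the state and the channel to within an arbitrary inverse polynomial in total variation. For the channel this can be done efficiently: truncate $Q$ at a large power of $M$, using $E[Q]<\infty$, and take approximations of $p$ and the $q_j$ as advice. The strand maps are also given as advice.

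\subsection{Identical strand maps}\label{sec:plain}

We first prove Theorem~\ref{th:plain}, where the moves are explicit. Let $\omega=(v_1,\dots,v_M)$ be uniform, and let $Y$ be the multiset of the $v_i$. Because the strand maps coincide, the reads can be generated from $Y$. It thus suffices to rule out a decoder for $\bv\to Y$ that succeeds with probability at least $M^{-c}$ for infinitely many $M$.

Put $w=L+(c+2)\log M$. For each $i<M$ and each $r\in\{i+2,\dots,i+w+1\}$, taken modulo $M$, we use two moves. They replace $(v_i,v_{i+1},v_r)$ by
\[
(v_i,v_r,v_{i+1})\qquad\text{and}\qquad(v_r,v_i,v_{i+1}),
\]
respectively. Each position lies in at most $6w$ supports, so we may take $\Lambda=18Mw^2$.

The sum of the two displacements equals $v_i+v_r$ in blocks $i$ and $i+1$, and is zero elsewhere. For fixed $i$, the $w$ vectors $v_i+v_r$ are i.i.d.\ uniform, so they lie in a common hyperplane with probability at most $2^{L-w}$. If they span $\F^L$ for every $i$, the displacements span all words whose blocks sum to zero. Lemma~\ref{lm:moves} therefore applies with
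\[
m=n-L,\qquad \kappa=k-L-1,\qquad \delta=M^{-c-1}.
\]
Take $\eta=\kappa^{-a}$. Then $m=O(\kappa^2)$ and $\eta^2=O(1/n)$, so
\[
(1-\eta^2)^\Lambda\ge4^{-\eta^2\Lambda}=2^{-O(L)}=M^{-O(1)}.
\]
Hence \eqref{eq:red} is not negligible, which contradicts $\LPN_a$. This proves Theorem~\ref{th:plain}.

\subsection{Arbitrary strand maps}\label{sec:general}

We now prove Theorem~\ref{th:main}(b). Strands can no longer be exchanged freely, and the moves will come from resampling the posterior distribution. Given $R>R^\star$, fix $\epsilon\in(0,1/(5\beta))$ such that
\[
\rho:=R^\star+\frac{11\epsilon}{1-p}<R .
\]
Put $\tau=2^{-\epsilon L}$. Divide the positions into $B=2^{\epsilon L}=M^{\epsilon\beta}$ groups of size $g=M/B$.

The \emph{summary} of strand $i$ is $y_i=(Q_i,S_i,f_i(v_i)_{S_i})$, where $Q_i$ is its number of reads and $S_i$ is the set of positions seen in at least one of them. For each group, a genie reveals the list $Z$ of its $g$ summaries in a uniformly random order. The reads can be generated from these lists. For each position in $S_i$, one draws the erasure pattern of the $Q_i$ reads conditioned on their not all being erased. It therefore suffices to rule out decoders that see the lists.

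Consider one group, with positions numbered $1,\dots,g$ and i.i.d.\ uniform blocks $v_i$. Let $P_i(v,y)$ be the joint law of $(v_i,y_i)$, let $P_i(y)$ be its marginal, and let $\Sigma(y)=\sum_{i\le g}P_i(y)$. For $y=(j,S,x)$, define
\[
\imath_i(y)=-\log\Pr\big(f_i(v_i)_S=x\big),
\]
where the probability is over $v_i$ alone. Given $y_i=y$, the block $v_i$ is uniform on a set of size $2^{L-\imath_i(y)}$. In particular $0\le\imath_i(y_i)\le L$.

We call $y$ \emph{ambiguous} for $i$ if $P_i(y)\le\tau\Sigma(y)$, and we define the \emph{credit}
\[
\chi_i(y)=\begin{cases}0&\text{if $y$ is ambiguous for $i$,}\\ \imath_i(y)&\text{otherwise.}\end{cases}
\]
The next lemma says that the credits bound the number of valid linear equations that can be deduced from $Z$. This includes equations that involve many strands at once. The lemma after it bounds the credits. In both, $o(1)$ is uniform over all strand maps and all choices of $\cH$. The proofs are in Appendices~\ref{app:affine} and~\ref{app:credit}.

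\begin{lemma}\label{lm:affine}
Let $\cH\subseteq\F^{gL}$ be a nonempty affine subspace chosen as a function of $Z$ and of independent randomness. The probability that $(v_1,\dots,v_g)\in\cH$ and
\[
\codim\cH>\sum_{i\le g}\chi_i(y_i)+2\epsilon gL
\]
is $o(1)$.
\end{lemma}

\begin{lemma}\label{lm:credit}
The credits satisfy
\[
\sum_{i\le g}E[\chi_i(y_i)]\le gL\Big(R^\star+\frac{6\epsilon}{1-p}+o(1)\Big).
\]
\end{lemma}

\emph{The moves.} Let $w=\lceil(gL+1)/\epsilon\rceil$. Independently for each group $\ell$, let
\[
\omega_\ell=\big(Z_\ell,\bv_\ell^{(0)},\dots,\bv_\ell^{(w)}\big).
\]
Here $Z_\ell$ is the list of the group, and the $\bv_\ell^{(r)}\in\F^{gL}$ are conditionally i.i.d.\ from the posterior law of its blocks given $Z_\ell$. The word is $(\bv_1^{(0)},\dots,\bv_B^{(0)})$ and the view is $(Z_1,\dots,Z_B)$, so $\bv\to Y$ is the genie-aided channel. For each $\ell$ and each $1\le r\le w$, exchanging $\bv_\ell^{(0)}$ with $\bv_\ell^{(r)}$ is a move with support $\{\ell\}$. We may take $\Lambda=Bw^2$.

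\emph{Sampling the state.} Write $Z=(z_1,\dots,z_g)$, and let $W_{ir}$ be the number of $v\in\F^L$ for which $f_i(v)$ agrees with $z_r$. These numbers can be found by enumeration, since $2^L=M^\beta$. The posterior probability of an assignment $\pi$ of summaries to positions is proportional to $\prod_iW_{i\pi(i)}$. Given $\pi$, the blocks are independent and uniform on the sets just counted.

Jerrum, Sinclair and Vigoda \cite{jsv} gave a fully polynomial randomized approximation scheme for the permanent of any nonnegative matrix. The conditional law of $\pi(i)$ given $\pi(1),\dots,\pi(i-1)$ is proportional to entries of $W$ times permanents of submatrices of $W$. Drawing these values in turn samples $\pi$, and hence $\omega$, efficiently to within any inverse polynomial in total variation.

\emph{The rank of the displacements.} Let $\cH_\ell$ be the affine hull of $\bv_\ell^{(1)},\dots,\bv_\ell^{(w)}$. Among any $w+1$ points of $\F^{gL}$, those that lie outside the affine hull of the others are affinely independent, so there are at most $gL+1$ of them. By exchangeability,
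\[
\Pr\big(\bv_\ell^{(0)}\notin\cH_\ell\big)\le\frac{gL+1}{w+1}\le\epsilon .
\]
Given $Z_\ell$, the space $\cH_\ell$ is independent of $\bv_\ell^{(0)}$. Lemmas~\ref{lm:affine} and~\ref{lm:credit} therefore give
\[
E[\codim\cH_\ell]\le gL\Big(R^\star+\frac{6\epsilon}{1-p}+3\epsilon+o(1)\Big).
\]
The $B$ codimensions are independent and lie in $[0,gL]$. By Hoeffding's inequality, for large $M$ their sum is at most $\rho n$, except with probability $\delta=e^{-\epsilon^2B}$. This $\delta$ is negligible. The span of the displacements of group $\ell$ contains all differences of points of $\cH_\ell$, and different groups occupy disjoint coordinates. So the rank is at least $m=(1-\rho)n$ with probability at least $1-\delta$.

\emph{Conclusion.} Apply Lemma~\ref{lm:moves} with $\eta=\Lambda^{-1/2}$, so that $(1-\eta^2)^\Lambda\ge1/4$. Then
\[
\kappa=(R-\rho)n-1=\Theta(n),\qquad \eta=\Theta\big(\sqrt B/n\big).
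\]
For large $M$ we have $\eta\ge\kappa^{-a}$ with $a=1-\epsilon\beta/3$. By \eqref{eq:red}, an efficient decoder whose success probability is not negligible would contradict $\LPN_a$. This proves Theorem~\ref{th:main}(b).

\section{Discussion}

Under the LPN assumption, erasures and shuffling affect dense linear schemes very differently. Erasures cost nothing beyond their information-theoretic price. The order has to be recovered before the generator matrix becomes useful, and unequal coverage makes this more expensive than the $\log M$ bits per observed strand that appear in \eqref{eq:C}. For $\beta>2/(1-p)^2$, the optimal efficient decoder clusters the reads without looking at the code.

The proof of Theorem~\ref{th:plain} gives the decoder the noiseless pool. It therefore applies to any efficiently simulable read noise, including the substitution noise proposed as a next step in \cite{lhs}.

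Our results concern a typical dense matrix that is handed to the decoder as input. They do not cover sparse or algebraic outer codes, strand maps tailored to $\G$, or unlimited preprocessing of $\G$. For $\beta\le2/(1-p)^2$ we have proved only the upper bound $R^\star$. False links between reads can appear there, and the exact polynomial-time rate remains open.

\appendices

\section{Proof of Lemma \ref{lm:plant}}\label{app:plant}

Extend $\bPhi$ to an invertible matrix $\boldsymbol\Psi=[\bPhi\ \ \bPhi']$. Draw uniform matrices $\mathbf D\in\F^{(n-m)\times(k-1)}$ and $\mathbf V\in\F^{m\times(n-m)}$. The kernel of $\mathbf D$ has dimension at least $k-1-(n-m)=\kappa$. From $\mathbf D$ alone, compute an invertible matrix $\mathbf U$ of order $k-1$ whose first $\kappa$ columns lie in this kernel. Define
\[
\mathbf K=\boldsymbol\Psi\begin{bmatrix}[\mathbf A\ \ \mathbf V]\,\mathbf U^{-1}\\ \mathbf D\end{bmatrix},
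\qquad
\bu'=\mathbf U\begin{bmatrix}\bu\\0\end{bmatrix}.
\]
Given $\mathbf D$, the upper block is uniform. Hence $\mathbf K$ is a uniform $n\times(k-1)$ matrix. Moreover $\mathbf K\bu'=\bPhi\mathbf A\bu$.

Draw a uniform invertible matrix $\mathbf P$ of order $k$, and output
\[
\G=\big[\,\mathbf K\ \ \ \bs+\bPhi(\mathbf A\bu+\be)\,\big]\,\mathbf P .
\]
With $\bv=\bs+\bPhi\be$, this can be written as
\[
\G=[\,\mathbf K\ \ \bv\,]\,\mathbf P',\qquad
\mathbf P'=\begin{bmatrix}\mathbf I&\bu'\\0&1\end{bmatrix}\mathbf P .
\]
The matrix $\mathbf P'$ is uniform among invertible matrices given $(\mathbf K,\bu')$, so it is independent of $\mathbf K$. Let $\bt$ be the last column of $(\mathbf P')^{-1}$, which is a uniform nonzero vector. Given $\mathbf P'$, the matrix $\G$ maps $\bt$ to $\bv$, and it maps the other columns of $(\mathbf P')^{-1}$ to independent uniform vectors. It is thus uniform subject to $\G\bt=\bv$. Finally, $\mathbf P\bt$ is $\bu'$ followed by a $1$, and $\mathbf U^{-1}\bu'$ begins with $\bu$. \hfill$\square$

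\section{Proof of Lemma \ref{lm:affine}}\label{app:affine}

We may fix the independent randomness, so that $\cH$ is a function of $Z$. For summaries with $\Sigma(y)>0$, put
\[
\nu_i(v,y)=\frac{P_i(v,y)}{\Sigma(y)},\qquad \nu_i(\cT,y)=\sum_{v\in\cT}\nu_i(v,y).
\]
For a nonempty affine subspace $\cT\subseteq\F^L$, call $(\cT,y)$ \emph{tight} for $i$ if $\codim\cT\ge\chi_i(y)+\epsilon L$.

\emph{Step 1: tight pairs have small weight.} If $(\cT,y)$ is tight for $i$, then $\nu_i(\cT,y)\le\tau$. For ambiguous $y$ this follows from $P_i(y)\le\tau\Sigma(y)$. For other $y$,
\[
\nu_i(\cT,y)\le\Pr(v_i\in\cT\mid y_i=y)\le 2^{\imath_i(y)-\codim\cT}\le\tau .
\]
Call a list $z=(z_1,\dots,z_g)$ \emph{regular} if, for all $i$ and $\cT$,
\begin{align}
\sum_{r:\ (\cT,z_r)\text{ tight for }i}\nu_i(\cT,z_r)&\le2L^2\tau,\label{eq:reg1}\\
\sum_{r}\nu_i(\F^L,z_r)&\le2L^2 .\label{eq:reg2}
\end{align}
These sums do not depend on the order of the list. For $z=Z$ they are therefore sums over the independent summaries $y_1,\dots,y_g$, whose laws add up to $\Sigma$. The mean of the sum in \eqref{eq:reg1} is
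\[
\Pr\big(v_i\in\cT\text{ and }(\cT,y_i)\text{ is tight for }i\big)\le\tau,
\]
because tightness forces $\codim\cT\ge\epsilon L$. The mean of the sum in \eqref{eq:reg2} is $1$.

After \eqref{eq:reg1} is divided by $\tau$, each sum $X$ has independent terms in $[0,1]$ and mean at most $1$. Since $2^x\le1+x$ on $[0,1]$, we get $E[2^X]\le e$, and so $\Pr(X>2L^2)\le e2^{-2L^2}$. There are at most $2^{L(L+1)}$ choices of $\cT$ and at most $2^{L/\beta}$ choices of $i$. Hence $Z$ is regular with probability $1-o(1)$.

\emph{Step 2: a change of measure.} Let $\pi$ be the uniform permutation used by the genie, so that $z_{\pi(i)}=y_i$. The joint law of the list, the permutation and the blocks is
\begin{align}
\Pr(z,\pi,v_1,\dots,v_g)&=\frac1{g!}\prod_iP_i(v_i,z_{\pi(i)})\nonumber\\
&\le e^g\prod_r\frac{\Sigma(z_r)}{g}\prod_i\nu_i(v_i,z_{\pi(i)}),\label{eq:com}
\end{align}
where we used $g^g/g!\le e^g$. Note that $\Sigma/g$ is a probability distribution.

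\emph{Step 3: slicing the subspace.} Fix a regular $z$ and its subspace $\cH$. Suppose that $v_1,\dots,v_{i-1}$ is the beginning of a point of $\cH$. The blocks $v_i$ that can follow it form an affine subspace $\cT_i(v_1,\dots,v_{i-1})$. Its codimension $c_i$ depends only on $\cH$ and $i$, because the nonempty fibres of a linear projection of an affine space all have the same dimension. Also $\sum_ic_i=\codim\cH$.

For a point of $\cH$ and a map $\pi$, say that position $i$ is tight if $(\cT_i,z_{\pi(i)})$ is tight for $i$. Fix a set $I$ of positions. Consider the sum of $\prod_i\nu_i(v_i,z_{\pi(i)})$ over all points of $\cH$ and all $\pi$ for which every position in $I$ is tight. The sum can only grow if $\pi$ ranges over all maps from $\{1,\dots,g\}$ to itself. We may then sum out $(v_g,\pi(g))$, next $(v_{g-1},\pi(g-1))$, and so on. By \eqref{eq:reg1} and \eqref{eq:reg2}, each step contributes a factor of at most $2L^2\tau$ if $i\in I$, and at most $2L^2$ otherwise. The total is at most $(2L^2)^g\tau^{|I|}$.

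Now sum \eqref{eq:com} over regular $z$ and over the at most $2^g$ sets $I$ with $|I|\ge\epsilon g$. The probability that $Z$ is regular, the blocks lie in $\cH$, and at least $\epsilon g$ positions are tight is at most
\[
\big(4eL^2\,2^{-\epsilon^2L}\big)^g\to0 .
\]
If the blocks lie in $\cH$ and fewer than $\epsilon g$ positions are tight, then
\[
\codim\cH=\sum_ic_i\le\epsilon gL+\sum_i\big(\chi_i(y_i)+\epsilon L\big).
\]
This proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{lm:credit}}\label{app:credit}

Let $i$ be uniform in the group, and define
\[
h_{i,j}(v)=E\big[\imath_i(j,S,f_i(v)_S)\big],
\]
where $S$ contains each position independently with probability $C_j$. Put $\theta=1/\beta-5\epsilon$.

\emph{Step 1: a recognizable summary carries little information.} Write $y_i=(j,S,x)$. Let $\mu(j,S)$ be the law of the first two entries, so that $P_i(y)=\mu(j,S)2^{-\imath_i(y)}$. We claim that each of the following holds with probability $1-o(1)$:
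\begin{align}
\Sigma(y_i)/g&\ge\tau\mu(j,S)2^{-|S|},\label{eq:t1}\\
|S|&\le(C_j+\epsilon)L,\label{eq:t2}\\
h_{i,j}(v_i)&\le\imath_i(y_i)+\epsilon L.\label{eq:t3}
\end{align}
The law of $y_i$ is $\Sigma/g$, and $\mu(j,S)2^{-|S|}$ is a probability distribution on summaries. So \eqref{eq:t1} fails with probability at most $\tau$. Hoeffding's inequality gives \eqref{eq:t2}.

For \eqref{eq:t3}, fix $i$ and $j$ and let $X=f_i(v_i)$. Adding a position $s$ to $S$ increases $\imath_i$ by $-\log\Pr(X_s\mid X_{S})$. Averaged over $X$, the square of this increment is at most $2\max_{0<u\le1}u\log^2u<4$. By the Efron--Stein inequality \cite{blm}, the variance of $\imath_i$ over $S$, averaged over $v_i$, is at most $4LC_j(1-C_j)\le L$. By Chebyshev's inequality, \eqref{eq:t3} fails with probability at most $1/(\epsilon^2L)$.

Suppose that \eqref{eq:t1}--\eqref{eq:t3} hold and that $y_i$ is not ambiguous for $i$. Then $2^{-\imath_i(y_i)}>\tau^2g2^{-|S|}$. Since $\log g=(1/\beta-\epsilon)L$, it follows that
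\begin{equation}\label{eq:low}
h_{i,j}(v_i)\le(C_j-\theta)L .
\end{equation}
Choose a constant $j_0$ with $\Pr(Q>j_0)\le\epsilon$. We have $\chi_i\le\imath_i\le L$, and $\imath_i=0$ when $j=0$. Condition \eqref{eq:low} does not involve $S$, so averaging over $S$ gives
\begin{align}
E[\chi_i(y_i)]\le{}&\sum_{j=1}^{j_0}q_jE\big[h_{i,j}\mathbf 1\{h_{i,j}\le(C_j-\theta)L\}\big]\nonumber\\
&+\epsilon L+o(L).\label{eq:sum}
\end{align}

\emph{Step 2: further reads have diminishing returns.} Fix $i$ and drop it from the notation. For $1\le d\le j_0$, let $F_d$ be the set of $v$ for which $d$ is the smallest $j\geq1$ satisfying \eqref{eq:low}. Let $\alpha_d=\Pr(v\in F_d)$, and ignore the $d$ with $\alpha_d=0$.

Fix $d$. Let $H_j$ be the entropy of $f(v)_S$ for $v$ uniform on $F_d$, averaged over $S$ of density $C_j$. Conditioning on $F_d$ raises any probability by a factor of at most $1/\alpha_d$. Together with Gibbs's inequality, this gives
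\[
H_j\le E[h_j\mid F_d]\le H_j+\log(1/\alpha_d).
\]
In particular $H_d\le(C_d-\theta)L$.

For $j\ge d$, a set of density $C_d$ is obtained from a set of density $C_j$ by keeping each element independently with probability $C_d/C_j$. By Shearer's inequality \cite{shearer}, the kept coordinates retain on average at least this fraction of the entropy. Thus $H_d\ge(C_d/C_j)H_j$, and
\[
E[h_j\mid F_d]\le\Big(1-\frac{\theta}{C_d}\Big)C_jL+\log\frac1{\alpha_d}\qquad(j\ge d).
\]
The indicator in \eqref{eq:sum} vanishes unless $v\in F_d$ for some $d\le j$. The sum in \eqref{eq:sum} is therefore at most
\[
\sum_{d\le j_0}\alpha_d\bigg[L\Big(1-\frac\theta{C_d}\Big)\sum_{j\ge d}q_jC_j+\log\frac1{\alpha_d}\bigg].
\]
Since $\sum_d\alpha_d\le1$ and $C_d\ge1-p$, this is at most $L\big(R^\star+5\epsilon/(1-p)\big)+j_0$. Substituting in \eqref{eq:sum} proves the lemma. \hfill$\square$

\section{Proof of Corollary \ref{cor}}\label{app:cor}

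(a) Suppose that an efficient decoder has bit error rate at most $1/2-\gamma$, where $\gamma$ is inverse polynomial, for infinitely many $M$. Given a nonzero $\mathbf r\in\F^k$, choose a uniform $i\le k$ and a uniform invertible matrix $\mathbf U$ whose $i$th row is $\mathbf r$. Run the decoder on the same reads with the matrix $\G\mathbf U^{-1}$, and return its $i$th bit.

For each $\mathbf U$, this is a correctly distributed instance with message $\mathbf U\bt$. If $\mathbf r$ is uniform among nonzero vectors, then $i$ and $\mathbf U$ are independent. Answering $0$ for $\mathbf r=0$, we thus predict $\langle\mathbf r,\bt\rangle$ for uniform $\mathbf r$ with probability at least $1/2+\gamma$. The Goldreich--Levin theorem \cite{gl} turns such a predictor into an efficient algorithm that finds $\bt$ with inverse polynomial probability. This contradicts the corresponding theorem.

(b) Let the decoder make at most $T$ look-ups, where $T$ is polynomial. Consider a simulated run that uses an auxiliary random table, independent of the message index $i$ and of $\bt$. Index queries are answered from this table. Vector queries are answered using only the entries revealed so far. This run is efficient, because entries can be drawn when they are first requested.

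We obtain the real table by replacing entry $i$ of the auxiliary table with $\bt$. The real run can succeed only if, in the simulated run, one of the following happens.
\begin{itemize}
\item The decoder queries or outputs $i$. The run is independent of $i$, so this has probability at most $(T+1)2^{-nR'}$.
\item It queries a vector equal to an unrevealed entry. This has probability at most $T2^{nR'-k}$.
\item It queries $\bt$. Returning one of the queries at random is an efficient decoder for the dense linear scheme, so this has probability at most $T$ times a negligible quantity.
\end{itemize}
All three bounds are negligible. \hfill$\square$

\end{document}
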